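\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\LC}{\mathsf{C}}
\newcommand{\LU}{\mathsf{U}}
\newcommand{\LM}{\mathsf{M}}
\newcommand{\LH}{\mathsf{H}}
\newcommand{\LP}{\mathsf{\Pi}}
\newcommand{\LT}{\mathsf{T}}
\newcommand{\LK}{\mathsf{K}}
\newcommand{\LX}{\mathsf{X}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\half}{\tfrac12}

\title{Uncertain Inference from Several Premises:\\
Classifying the Probabilistic Logics of Trivalent Conditionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\'Egr\'e, Rossi and Sprenger choose one way of extending probability preservation from a single premise to several, and characterize the resulting logic $\LU$ by trivalent truth tables. This paper considers arbitrary conditions on the probabilities of finitely many premises and a conclusion. We require only that the valid inferences include the tautology $\top$ and the probability-preserving single-premise inferences, and that they obey Weakening and Cut. We determine all logics that arise in this way, and which descriptions yield the same logic. There are continuum many, and they lie on three chains. Exactly four nontrivial ones validate the rule OR for bivalent sentences; these four, and the weakest logic of all, have truth-table characterizations. Exactly two nontrivial ones validate Adjunction: $\LU$ and the logic $\LC$ of certain inference. So the truth-table characterization of $\LU$ holds for every such criterion that validates Adjunction and coincides with probability preservation on single premises.
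\end{abstract}

\section{Introduction and Overview}

When is an inference from uncertain premises a good one? If there is only one premise, the usual answer is that the conclusion must be at least as probable as the premise. \'Egr\'e, Rossi and Sprenger (2022; henceforth ERS) show that in Cooper's (1968) trivalent semantics this requirement can be checked on a truth table, however deeply the conditionals are nested.

With several premises there are many answers. ERS mention three: comparing the conclusion with the least probable premise, bounding its uncertainty by the sum of the uncertainties of the premises (Adams 1975), and comparing it with a conjunction of premises. They adopt a version of the third, and their main theorem characterizes the resulting logic $\LU$ in trivalent terms. This leaves open how much depends on the choice. Which other logics could one have obtained, and what distinguishes $\LU$ among them?

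We answer these questions for inferences with finitely many premises and one conclusion. A \emph{criterion} is any condition on the probabilities of the premises and the conclusion. It need not be continuous or monotone, or even be given by a function. A \emph{probabilistic logic} is a relation defined by a criterion that obeys Weakening and Cut, and that accepts $\top$ and the probability-preserving single-premise inferences. Our main result is a complete list of the probabilistic logics. Apart from the weakest one, each is fixed by three pieces of information: the threshold above which no loss of probability is tolerated, the order of the loss tolerated on approaching that threshold, and one of three policies for very improbable premises.

One consequence is that the theorem of ERS does not depend on their definition. Any probabilistic logic that validates Adjunction, and adds no single-premise inferences, is characterized by their truth-table test. If Adjunction is weakened to the rule OR for bivalent sentences, exactly two further logics appear.

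Section~\ref{sec:sem} recalls the semantics. Section~\ref{sec:four} gives truth-table tests for four particular criteria. Section~\ref{sec:all} states the classification, and Section~\ref{sec:rules} applies it to familiar inference principles. Section~\ref{sec:comp} says which ingredients come from earlier work, and Section~\ref{sec:ccl} concludes. The proofs are in Appendix~\ref{app}.

\section{Truth Conditions and Probability}\label{sec:sem}

The language has infinitely many sentential variables, the connectives $\neg,\wedge,\vee,\to$, and a constant $\top$; we put $\bot=\neg\top$. A \emph{valuation} $v$ assigns each sentence the value $1$ (true), $\half$ (indeterminate) or $0$ (false), subject to Cooper's tables:
\begin{itemize}
\item $v(\top)=1$ and $v(\neg A)=1-v(A)$;
\item $A\wedge B$ is false if a conjunct is false, indeterminate if both conjuncts are indeterminate, and true otherwise, and $\vee$ is its De Morgan dual;
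\item $v(A\to B)=\half$ if $v(A)=0$, and $v(A\to B)=v(B)$ otherwise.
\end{itemize}
A sentence is \emph{bivalent} if it is never indeterminate. We write $A_T$ and $A_F$ for the sets of valuations at which $A$ is true and false. Only finitely many variables matter in any argument, so we treat the set of valuations as finite.

A credence function $c$ is a probability distribution on valuations. It determines the \emph{probability function}
\[
p(A)=\frac{c(A_T)}{c(A_T)+c(A_F)},
\]
with $p(A)=1$ if the denominator vanishes. Since only ratios matter, we often leave $c$ unnormalized. For all $t\in[0,1]$,
\begin{equation}\label{eq:lin}
p(A)\ge t\quad\text{if and only if}\quad(1-t)\,c(A_T)\ge t\,c(A_F).
\end{equation}
In particular, $p(A)\le p(B)$ if $v(A)\le v(B)$ at all valuations of positive credence.

Every three-valued function of finitely many variables is expressed by a sentence. Indeed, for a variable $Y$ the bivalent sentences $Y\wedge\top$ and $\neg Y\wedge\top$ together reveal the value of $Y$. Boolean combinations of such sentences therefore define every set of valuations, and a conditional between two such combinations expresses any desired function. We may thus specify sentences by giving their values on an arbitrary finite nonempty set of cases.

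An \emph{inference} $I=(\Gamma,B)$ consists of a finite set of premises and a conclusion. We identify a logic with its class of valid inferences. The logic $\LC$ consists of the inferences that preserve probability $1$, and the \emph{trivial} logic $\LT$ consists of all inferences. The following function records what an inference guarantees.

\begin{definition}[Profile]
The \emph{profile} of $I=(\Gamma,B)$ is the function
\[
\varphi_I(t)=\inf\{p(B): p(A)\ge t\text{ for all }A\in\Gamma\},\qquad t\in[0,1],
\]
where $\inf\emptyset=1$. Its \emph{truncated profile} is $\psi_I(t)=\min(t,\varphi_I(t))$.
\end{definition}

\section{Four Criteria and Their Truth Tables}\label{sec:four}

Write $r(A)=(1-p(A))/p(A)\in[0,\infty]$ for the odds against $A$. Empty minima and products are $1$, and empty sums are $0$.

\begin{definition}[Valid Inference in $\LM$, $\LH$, $\LP$ and $\LU$]\label{def:four}
An inference $(\Gamma,B)$ is valid in one of these logics if the corresponding inequality holds for all probability functions:
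\begin{align*}
\LM:&\quad p(B)\ge\min_{A\in\Gamma}p(A), &
\LH:&\quad r(B)\le\sum_{A\in\Gamma}r(A),\\
\LP:&\quad p(B)\ge\prod_{A\in\Gamma}p(A), &
\LU:&\quad 1-p(B)\le\sum_{A\in\Gamma}(1-p(A)).
\end{align*}
\end{definition}

The letter $\LH$ recalls that its lower bound on $p(B)$ is the Hamacher product. The four lower bounds decrease in the order listed, so $\LM\subseteq\LH\subseteq\LP\subseteq\LU\subseteq\LC$. With one premise, all four say that $p(A)\le p(B)$.

Call a set of valuations \emph{self-supporting} if every premise that is false somewhere in the set is also true somewhere in it. All premises have positive probability exactly when the support of $c$ is self-supporting. Unions of self-supporting sets are self-supporting, so there is a largest one; call its members \emph{live}. They can be read off the truth table by repeatedly striking out the rows that falsify a premise which no remaining row verifies.

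\begin{proposition}[Trivalent Characterization of the Four Criteria]\label{prop:tests}
Let $I=(\Gamma,B)$ be an inference.
\begin{enumerate}
\item[(1)] $I\in\LM$ if and only if there are integer weights $k_A\ge0$ for $A\in\Gamma$, and an integer $k\ge1$, such that at every live valuation: the true premises have total weight at most $k$ if $B$ is true, and total weight $0$ otherwise; and if $B$ is false, the false premises have total weight at least $k$.
\item[(2)] $I\in\LH$ if and only if there is $\Delta\subseteq\Gamma$ such that at every live valuation: if a member of $\Delta$ is true then $B$ is true, and if $B$ is false then a member of $\Delta$ is false.
\item[(3)] $I\in\LP$ if and only if there are distinct premises $A_1,\dots,A_m$, $m\ge0$, such that at every valuation: if $A_i$ is true then $B$ is true or an earlier $A_l$ is false, and if $B$ is false then some $A_i$ is false.
\item[(4)] $I\in\LU$ if and only if $B$ is never false, or there is a nonempty $\Delta\subseteq\Gamma$ with $v(\bigwedge\Delta)\le v(B)$ for all $v$.
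\end{enumerate}
Moreover, if $I\notin\LH$ then $\varphi_I(t)\le at^2$ for some constant $a$; if $I\notin\LP$ then $\varphi_I$ vanishes near $0$; and if $I\notin\LU$ then $\varphi_I$ vanishes on $[0,1)$.
\end{proposition}

The test in (4) is that of ERS's Proposition~4, so our $\LU$ is their logic on finite premise sets. Test (1) extends their single-premise test in another way: truth is still passed forward and falsity backward, but now they are counted.

The integer $k$ cannot be bounded. Take $n\ge2$ premises and, for each $i$, two cases in which the $i$th premise is indeterminate. In one, $B$ and the other premises are true; in the other, they are false. All cases are live, and the test requires every $n-1$ of the weights to sum to $k$. So the inference is $\LM$-valid, but $k$ must be a multiple of $n-1$.

\section{Arbitrary Criteria}\label{sec:all}

Let $p[\Gamma]$ be the multiset of the probabilities of the members of $\Gamma$.

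\begin{definition}[Probabilistic Logic]\label{def:logic}
A \emph{criterion} is any set $R$ of pairs $(\mathbf m,q)$, where $\mathbf m$ is a finite multiset of numbers in $[0,1]$ and $q\in[0,1]$. We write $\Gamma\models_R B$ if $(p[\Gamma],p(B))\in R$ for every probability function $p$. The relation $\models_R$ is a \emph{probabilistic logic} if it satisfies:
\begin{description}
\item[Base] $\models_R\top$, and $A\models_R B$ whenever $p(A)\le p(B)$ for all $p$.
\item[Weakening] If $\Gamma\models_R B$, then $\Gamma,A\models_R B$.
\item[Cut] If $\Gamma\models_R A$ and $\Gamma,A\models_R B$, then $\Gamma\models_R B$.
\end{description}
\end{definition}

A criterion may depend in any way on how many premises there are and on how probable each one is. The structural rules nevertheless force validity to depend on the profile alone.

\begin{proposition}[Characterization by Profiles]\label{prop:closure}
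A class $\LL$ of inferences is a probabilistic logic if and only if it has the following property:
\begin{equation}\tag{$*$}
\text{if } I_1,\dots,I_k\in\LL \text{ and } \varphi_I\ge\psi_{I_1}\circ\dots\circ\psi_{I_k}\text{ on }[0,1],\text{ then } I\in\LL.
\end{equation}
Here $k\ge0$, and the empty composition is the identity.
\end{proposition}

The case $k=0$ shows that $\LM$ is the weakest probabilistic logic. To describe the others, we grade inferences by where they begin to lose probability, and how quickly.

\begin{definition}[Threshold Logics]
Let $e\in(0,1]$ and $j\in\{-1,0,1,2,\dots,\infty\}$. An inference with profile $\varphi$ belongs to $\LK(e,j)$ under the following condition.
\begin{itemize}
\item For $j=-1$: $\varphi(t)\ge t$ for all $t\in(e,1]$.
\item For $0\le j<\infty$: $\varphi(t)\ge t$ for all $t\in[e,1]$, and there is a constant $a$ with $\varphi(t)\ge t-a(e-t)^j$ for all $t<e$.
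\item For $j=\infty$: there is $s<e$ with $\varphi(t)\ge t$ for all $t\in[s,1]$.
\end{itemize}
\end{definition}

These classes form a chain, growing with $e$ and, for fixed $e$, shrinking with $j$. By Lemma~\ref{lem:basic} in the Appendix, $\LK(e,0)$ is simply the preservation of probability at least $e$. The chain ends with
\[
\LK(1,1)=\LU,\qquad\LK(1,0)=\LC,\qquad\LK(1,-1)=\LT,
\]
where the first equation follows from Proposition~\ref{prop:tests}. The next two propositions are the main result of the paper.

\begin{proposition}[Classification of Probabilistic Logics]\label{prop:main}
The probabilistic logics are exactly $\LM$ and the classes
\[
\LX\cap\LK(e,j),\qquad \LX\in\{\LH,\LP,\LT\},\quad e\in(0,1],\quad j\in\{-1,0,1,\dots,\infty\}.
\]
\end{proposition}

\begin{proposition}[Identity Conditions]\label{prop:distinct}
The only repetitions in this list are the following. If $e$ is transcendental, then $\LK(e,j)$ does not depend on $j$. If $\LX$ is $\LH$ or $\LP$, then $\LX\cap\LK(1,j)=\LX$ for $j=-1,0,1$.
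\end{proposition}

So there are continuum many probabilistic logics, but among any four of them two are comparable.

\section{OR, Cautious Transitivity, and Adjunction}\label{sec:rules}

Almost all of these logics are excluded once we ask for one of the principles in Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|ccccc}
Principle & & $\LM$&$\LH$&$\LP$&$\LU$&$\LC$\\\hline
OR & $A\to C,\ B\to C\models(A\vee B)\to C$ & -- &$\checkmark$&$\checkmark$&$\checkmark$&$\checkmark$\\
Cautious Transitivity & $A\to B,\ (A\wedge B)\to C\models A\to C$ & -- & -- &$\checkmark$&$\checkmark$&$\checkmark$\\
Adjunction & $A,\ B\models A\wedge B$ & -- & -- & -- &$\checkmark$&$\checkmark$\\
True Consequent & $B\models A\to B$ & -- & -- & -- & -- &$\checkmark$
\end{tabular}
\caption{Principles separating five logics. In the first two rows, $A$, $B$ and $C$ range over bivalent sentences.}\label{tab}
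\end{table}

\begin{corollary}\label{cor:rules}
The nontrivial probabilistic logics that validate OR for bivalent sentences are exactly $\LH$, $\LP$, $\LU$ and $\LC$. Those that validate Cautious Transitivity for bivalent sentences are exactly $\LP$, $\LU$ and $\LC$. Those that validate Adjunction are exactly $\LU$ and $\LC$.
\end{corollary}

True Consequent is valid in $\LC$ but does not preserve probability. We therefore obtain the theorem of ERS with their definition of validity replaced by an arbitrary criterion.

\begin{corollary}[Uniqueness of $\LU$]\label{cor:U}
Let $\models_R$ be a probabilistic logic that validates Adjunction, and in which $A\models_R B$ only if $p(A)\le p(B)$ for all $p$. Then, for finite $\Gamma$, we have $\Gamma\models_R B$ if and only if $B$ is never false or some nonempty $\Delta\subseteq\Gamma$ satisfies $v(\bigwedge\Delta)\le v(B)$ for all $v$.
\end{corollary}

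The existence of a criterion is essential here: the logical hypotheses alone do not determine $\LU$. Say that a pair of valuations $(v,v')$ accepts $A$ if $v(A)=1$, or if $v(A)=\half\le v'(A)$. Preservation of acceptance by all pairs obeys Weakening, Cut and Adjunction, and it has $\top$ as a theorem. Its single-premise inferences are those of $\LU$: when the test fails, take $v$ with $v(A)>v(B)$ and $v'$ with $v'(B)=0$, and one of $(v,v)$ and $(v,v')$ is a counterexample. But for satisfiable, pairwise incompatible bivalent $A,B,C$, it validates
\[
(A\vee B)\to A,\quad(B\vee C)\to B\ \models\ C\to\bot,
\]
since a $C$-valuation would have to be preceded by a $B$-valuation, and that by an $A$-valuation. This inference fails in $\LU$, as the credences $1,\varepsilon,\varepsilon^2$ for $A,B,C$ show.

\section{Comparisons}\label{sec:comp}

The closest predecessor is Adams (1996). For simple conditionals, he studies the preservation of certainty, high probability, positive probability and minimum probability, and describes trivalent tests for these properties. They correspond to $\LC$, $\LU$, $\LP$ and $\LM$. His starting point is a selection of properties, whereas our question is which logics are possible. Corollary~\ref{cor:rules} shows that, among nontrivial probabilistic logics with OR, only $\LH$ has to be added to his list.

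Part (4) of Proposition~\ref{prop:tests} and its proof go back to Adams (1975); see also Dubois and Prade (1994). \'Egr\'e, Rossi and Sprenger (forthcoming) extend Adams's notion of validity to compounds of trivalent conditionals. We claim no novelty for part (4), or for part (3) as an account of positive-probability preservation. We prove both because conventions about antecedents of probability zero vary. The bounds defining $\LH$, $\LP$ and $\LU$ are familiar as the sharp lower bounds for OR, Cautious Transitivity and AND (Gilio 2002).

The inferences of $\LM$ correspond to the probabilistically sound Horn rules of Hawthorne and Makinson (2007). Paris and Simmonds (2009) prove that no finite set of such rules is complete, and give an infinite complete set. Test (1) is a semantic counterpart of their result, and we follow them in using linear programming duality.

Logics that preserve a fixed threshold are studied for classical languages by Paris (2004) and by \'Egr\'e and Ripley (2024), who also consider open thresholds and multiple conclusions. Paris, Picado-Mui\~no and Rosefield (2009) study the classical version of what we call profiles. Atserias, Balc\'azar and Piceno (2019) identify critical thresholds for entailments among association rules, a special kind of conditional. These works investigate given criteria. The idea of surveying all consequence relations induced by relations among semantic values is found, for many-valued logics, in Chemla, \'Egr\'e and Spector (2017). To our knowledge, Propositions~\ref{prop:closure}--\ref{prop:distinct} and their corollaries are new.

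\section{Conclusions}\label{sec:ccl}

For finite premise sets, the extensions of probability preservation allowed by Definition~\ref{def:logic} can be described completely.
\begin{description}
\item[Classification] Every probabilistic logic is $\LM$, a threshold logic $\LK(e,j)$, or the intersection of a threshold logic with $\LH$ or $\LP$.
\item[Truth Tables] The weakest logic, and the four nontrivial logics with OR, can be tested on trivalent truth tables. For $\LC$ the test is the preservation of non-falsity (ERS, Proposition~1).
\item[Uniqueness] Adjunction leaves only $\LU$ and $\LC$ as nontrivial options. No probabilistic logic lies strictly between uncertain and certain inference.
\end{description}
The results carry over to infinite premise sets if, as in ERS's definition of $\LU$, validity means validity from a finite subset. We have not treated criteria that use infinitely many probabilities at once, or inferences with several conclusions.

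\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Adams, E.~W. (1975). \emph{The Logic of Conditionals}. Reidel.
\item Adams, E.~W. (1996). Four probability-preserving properties of inferences. \emph{Journal of Philosophical Logic} 25, 1--24.
\item Atserias, A., J.~L. Balc\'azar and M.~E. Piceno (2019). Relative entailment among probabilistic implications. \emph{Logical Methods in Computer Science} 15(1), 10:1--10:30.
\item Chemla, E., P. \'Egr\'e and B. Spector (2017). Characterizing logical consequence in many-valued logic. \emph{Journal of Logic and Computation} 27, 2193--2226.
\item Cooper, W.~S. (1968). The propositional logic of ordinary discourse. \emph{Inquiry} 11, 295--320.
\item Dubois, D. and H. Prade (1994). Conditional objects as nonmonotonic consequence relationships. \emph{IEEE Transactions on Systems, Man, and Cybernetics} 24, 1724--1740.
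\item \'Egr\'e, P. and E. Ripley (2024). Probabilistic consequence relations. arXiv:2411.18849.
\item \'Egr\'e, P., L. Rossi and J. Sprenger (2022). Certain and uncertain inference with indicative conditionals. arXiv:2207.08276.
\item \'Egr\'e, P., L. Rossi and J. Sprenger (forthcoming). Probability for trivalent conditionals.
\item Gilio, A. (2002). Probabilistic reasoning under coherence in System P. \emph{Annals of Mathematics and Artificial Intelligence} 34, 5--34.
\item Hawthorne, J. and D. Makinson (2007). The quantitative/qualitative watershed for rules of uncertain inference. \emph{Studia Logica} 86, 247--297.
\item Paris, J.~B. (2004). Deriving information from inconsistent knowledge bases: a completeness theorem. \emph{Logic Journal of the IGPL} 12, 345--353.
\item Paris, J.~B., D. Picado-Mui\~no and M. Rosefield (2009). Inconsistency as qualified truth: a probability logic approach. \emph{International Journal of Approximate Reasoning} 50, 1151--1163.
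\item Paris, J.~B. and R. Simmonds (2009). O is not enough. \emph{Review of Symbolic Logic} 2, 298--309.
\item Schrijver, A. (1986). \emph{Theory of Linear and Integer Programming}. Wiley.
\end{list}}

\appendix
\section{Proofs of the Propositions}\label{app}

We use three standard facts (Schrijver 1986). A feasible linear program in nonnegative variables, with objective bounded below, attains its minimum at a basic solution. If its data are rational, its dual has a rational optimal solution of the same value. A cone defined by finitely many homogeneous rational linear inequalities is generated by finitely many rational vectors.

Put $o(t)=t/(1-t)$ and $o(1)=\infty$. For $t\in(0,1)$ we write $x=o(t)$. Since $p(B)<1$ exactly when $c(B_F)>0$, equation~\eqref{eq:lin} gives
\begin{equation}\label{eq:LP}
o(\varphi(t))=\min\{c(B_T): c\ge0,\ c(B_F)=1,\ c(A_T)\ge x\,c(A_F)\text{ for all }A\in\Gamma\},
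\end{equation}
where the value is $\infty$ if there is no solution. Call $h(t)=o(\varphi(t))/o(t)$ the \emph{gain} of the inference. Then $\varphi(t)\ge t$ if and only if $h(t)\ge1$, and when $\varphi(t)<1$,
\begin{equation}\label{eq:loss}
t-\varphi(t)=t\,(1-\varphi(t))\,(1-h(t)).
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Every profile is nondecreasing, its values at $0$ and $1$ lie in $\{0,1\}$, and the infimum defining $\varphi(t)$ is attained if $\varphi(t)<1$. For each $n$, the inferences with at most $n$ premises have only finitely many profiles.
\item[(b)] The gain is nondecreasing.
\item[(c)] Finitely many algebraic numbers divide $(0,1)$ into open intervals on each of which $\varphi$ is a rational function with rational coefficients.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Monotonicity is immediate, and attainment for $0<t<1$ follows from \eqref{eq:LP}. If $\varphi(0)<1$, some valuation falsifies $B$. If $\varphi(1)<1$, some valuation falsifies $B$ and no premise. In either case, putting all credence there attains the value $0$. Finally, the profile depends only on the set of patterns of values taken by the premises and the conclusion, and there are finitely many such sets.

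(b) Let $t<t'$ have odds $x<x'$, let $\kappa=x'/x$, and let $c$ be feasible in \eqref{eq:LP} for $x'$. Obtain $c'$ by multiplying the credences in $B_F$ by $\kappa$. For each premise,
\[
c'(A_T)\ge c(A_T)\ge x'c(A_F)\ge x\,c'(A_F).
\]
Also $c'(B_T)/c'(B_F)=c(B_T)/\kappa$. Hence $o(\varphi(t))\le o(\varphi(t'))/\kappa$.

(c) Add slack variables to \eqref{eq:LP}. By Cramer's rule, each basic solution is a rational function of $x$ over $\mathbb Q$. Which basic solutions exist, which are feasible, and how their values compare depends on the signs of finitely many integer polynomials in $x$. Between consecutive roots of the nonzero ones, either the program is infeasible throughout or one basic solution is optimal throughout.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:tests}}

\emph{The tests imply the inequalities.} For (1)--(3) we may assume that all premises have positive probability. Then $c$ is concentrated on live valuations, and $c(A_F)=r(A)c(A_T)$ for each premise.

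(1) With $t=\min_A p(A)$, equation \eqref{eq:lin} and the test give
\[
(1-t)\,k\,c(B_T)\ge(1-t)\sum_A k_A\,c(A_T)\ge t\sum_A k_A\,c(A_F)\ge t\,k\,c(B_F).
\]

(2) We have $c(B_F)\le\sum_{A\in\Delta}c(A_F)\le\sum_{A\in\Delta}r(A)\,c(B_T)$.

(3) Put $Z_0=B_T$ and $Z_i=Z_{i-1}\cup(A_i)_F$. The test says that $(A_i)_T\subseteq Z_{i-1}$ and $B_F\subseteq Z_m$. Hence $c(Z_i)\le(1+r(A_i))c(Z_{i-1})=c(Z_{i-1})/p(A_i)$, and so $c(B_T)\ge c(B_T\cup B_F)\prod_i p(A_i)$.

(4) If $B$ is never false, $p(B)=1$. Otherwise let $D=\bigwedge\Delta$. Then $D_F=\bigcup_{A\in\Delta}A_F$, and $D_T\cup D_F$ includes $A_T\cup A_F$ for each $A\in\Delta$. Therefore $1-p(B)\le1-p(D)\le\sum_{A\in\Delta}(1-p(A))$.

\medskip
\emph{The converses.} Let $n\ge\max(1,|\Gamma|)$. The inequalities for $\LH$, $\LP$ and $\LU$ imply, respectively,
\begin{equation}\label{eq:bounds}
\varphi(t)\ge t/n,\qquad\varphi(t)\ge t^n,\qquad\varphi(t)\ge1-n(1-t).
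\end{equation}
So for (2)--(4) it suffices to derive the last sentence of the proposition from the failure of the respective test.

(4) Suppose the test fails, and put $\Delta_0=\Gamma$. If $\Delta_i$ is empty, choose $v_i$ falsifying $B$ and stop. Otherwise choose $v_i$ with $v_i(\bigwedge\Delta_i)>v_i(B)$. At $v_i$, no member of $\Delta_i$ is false and $B$ is not true. If $B$ is false, stop. If not, some member of $\Delta_i$ is true, and we continue with the smaller set $\Delta_{i+1}$ of its members that are indeterminate at $v_i$. We obtain $v_0,\dots,v_m$; give $v_i$ the credence $\varepsilon^i$. Then $p(B)=0$. Each premise is either indeterminate at all the $v_i$, or true at the first one at which it is determinate. So its probability tends to $1$ as $\varepsilon\to0$, and $\varphi$ vanishes on $[0,1)$.

(3) Take a maximal sequence of distinct premises with $(A_i)_T\subseteq Z_{i-1}$, and let $W$ be the complement of $Z_m$. If the test fails, $W$ meets $B_F$, while it is disjoint from $B_T$. A premise false somewhere in $W$ is not in the sequence, so by maximality it is true somewhere in $W$. Uniform credence on $W$ thus gives all premises positive probability and $B$ probability $0$.

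For (2) and (1), let $V$ be the set of live valuations, $S=V\cap B_T$, $Z=V\cap B_F$, and $\Delta=\{A\in\Gamma: V\cap A_T\subseteq S\}$. Write $|\mu|$ for the total mass of a measure $\mu$.

\smallskip\noindent\emph{Claim.} If $\mu$ is a nonnegative measure on $S$, $\nu$ is a probability distribution on $Z$, and $\mu(A_T)\ge\nu(A_F)$ for all $A\in\Delta$, then $o(\varphi(t))\le|\mu|x+O(x^2)$ as $x\to0$.

\smallskip
Put $b=|\mu|+2|V|+1$ and
\[
c=\nu+x\mu+2x\,\mathbf 1_{V\setminus S}+bx^2\,\mathbf 1_S .
\]
For small $x$ we have $|c-\nu|\le bx\le1$. A premise outside $\Delta$ is true somewhere in $V\setminus S$, so $c(A_T)\ge2x\ge x\,c(A_F)$. A premise in $\Delta$ with $c(A_F)>0$ is true at some live valuation, which lies in $S$. So
\[
c(A_T)\ge x\mu(A_T)+bx^2\ge x(\nu(A_F)+bx)\ge x\,c(A_F).
\]
All premises therefore have probability at least $t$. As $c(B_F)\ge1$ and $c(B_T)\le|\mu|x+b|V|x^2$, the Claim follows.

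(2) If the test fails, some $v\in Z$ falsifies no member of this $\Delta$. Apply the Claim with $\mu=0$ and $\nu$ concentrated on $v$. It gives $\varphi(t)\le at^2$ near $0$, and hence on $[0,1]$ after enlarging $a$.

(1) Let $I\in\LM$. If $Z$ is empty, take $k=1$ and all weights $0$. Otherwise minimize $|\mu|$ over the pairs $(\mu,\nu)$ of the Claim. This rational linear program is feasible, because each member of $\Delta$ that is false somewhere in $Z$ is true somewhere in $S$. Since $o(\varphi(t))\ge x$ for all $t\in(0,1)$, its value is at least $1$. By duality there are rationals $\lambda_A\ge0$, for $A\in\Delta$, with
\[
\sum_{A\in\Delta:\,v(A)=1}\lambda_A\le1\quad(v\in S),\qquad
\sum_{A\in\Delta:\,v(A)=0}\lambda_A\ge1\quad(v\in Z).
\]
No member of $\Delta$ is true anywhere in $V\setminus S$. Clear denominators, and give weight $0$ to the premises outside $\Delta$. \qed

\subsection*{Proof of Proposition~\ref{prop:closure}}

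Under either hypothesis, $\LL$ contains the inference from a variable to itself, whose profile is the identity. For $n\ge1$, let $\delta_n$ be the pointwise minimum of the finitely many profiles of members of $\LL$ with at most $n$ premises. It is nondecreasing, and $\delta_{n+1}(t)\le\delta_n(t)\le t$.

\medskip
``$\Leftarrow$''. Assume $(*)$. Let $R$ consist of the pairs $(\mathbf m,q)$ with $q\ge\delta_n(\min\mathbf m)$, where $n=\max(1,|\mathbf m|)$. Every member of $\LL$ is $R$-valid. Conversely, an $R$-valid inference has profile at least $\delta_n$ for some $n$. A composition of truncated profiles lies below each of its factors, so $\delta_n$ lies above such a composition from $\LL$. By $(*)$, the inference is in $\LL$. Thus $R$ defines $\LL$.

Base follows from the case $k=0$. Weakening holds because adding a premise cannot lower the profile. For Cut, let $I_1=(\Gamma,A)$ and $I_2=(\Gamma\cup\{A\},B)$. If all members of $\Gamma$ have probability at least $t$, all premises of $I_2$ have probability at least $\psi_{I_1}(t)$. So the profile of $(\Gamma,B)$ is at least $\psi_{I_2}\circ\psi_{I_1}$.

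\medskip
``$\Rightarrow$''. Let $\LL$ be a probabilistic logic with criterion $R$.

\emph{Step 1: if $I=(\Gamma,B)$ and $\varphi_I\ge\delta_n$, then $I\in\LL$.} Using double negations, form a set $\Gamma^*$ consisting of $n$ equivalents of each member of $\Gamma\cup\{\top\}$, all distinct as sentences. Every member of $\Gamma^*$ follows from $\Gamma$ in $\LL$. By Weakening and Cut it is enough to show that $\Gamma^*\models_R B$.

Fix $p$, and put $t=\min p[\Gamma^*]$ and $q=p(B)\ge\delta_n(t)$. The multiset $p[\Gamma^*]$ contains each of $t$ and $1$ at least $n$ times. We shall find a member of $\LL$ with at most $n$ premises, and a probability function giving each premise probability $t$ or $1$ and the conclusion probability $q$. This suffices: by adding fresh variables with the missing probabilities as further premises, we obtain a member of $\LL$ that exhibits the pair $(p[\Gamma^*],q)$. That pair must then be in $R$.

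If $q=1$, use $(\emptyset,\top)$. Otherwise Lemma~\ref{lem:basic}(a) provides $(\Sigma,D)\in\LL$ with $|\Sigma|\le n$, and a credence function $c'$ with $p'(A)\ge t$ for $A\in\Sigma$ and $p'(D)\le q$. If $c'(A_T)=0$, then $p'(A)$ is $1$ or $0$, and in the latter case $t=0$; we leave such premises alone. Replace each other premise $A$ by a sentence $A'$ that is false where $A$ and a fresh variable are both true, and agrees with $A$ elsewhere. Giving the variable a suitable independent distribution makes $p'(A')=t$. Similarly, replace $D$ by a sentence $D'$ that is true where $D$ is false and a fresh variable is true, and agrees with $D$ elsewhere. Since $c'(D_F)>0$, we can arrange that $p'(D')=q$. We have $v(A')\le v(A)$ and $v(D)\le v(D')$ for all $v$. By Base, Weakening and Cut, the new inference is in $\LL$.

In particular, $\LM\subseteq\LL$, and membership in $\LL$ depends only on the profile.

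\emph{Step 2: $\delta_{mn+1}\le\delta_m\circ\delta_n$.} Fix $t$ and put $s=\delta_n(t)$. If $s=1$, then $t=1$ and the inequality is clear. Otherwise choose
\begin{itemize}
\item $(\Sigma,D)\in\LL$ with $|\Sigma|\le n$, and a credence function giving its premises probability at least $t$ and $D$ probability $s$;
\item $(\Gamma,B)\in\LL$ with $|\Gamma|\le m$, and a credence function giving its premises probability at least $s$ and $B$ probability $\delta_m(s)$.
\end{itemize}
Call $c(A_T\cup A_F)$ the \emph{mass} of $A$. The mass of $D$ is positive, since $s<1$. Prefixing all sentences of an inference with ``$Y\to$'', for a fresh variable $Y$, leaves its profile unchanged. If $Y$ is distributed independently, this operation can multiply all masses by any factor in $(0,1]$ without changing any probability. Use it first to make the mass of every $A\in\Gamma$ at most that of $D$. Then, for each $A\in\Gamma$ of positive mass, take a copy $(\Sigma^A,D^A)$ of $(\Sigma,D)$ in fresh variables, scaled so that $D^A$ has the same mass as $A$. All these inferences are in $\LL$ by Step~1.

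Since $p(D^A)=s\le p(A)$ and the masses agree, the values of $D^A$ and $A$ can be coupled so that the first never exceeds the second. The copies use disjoint variables. Sampling them conditionally independently, given the variables of $(\Gamma,B)$, we get one credence function that extends all the given ones and makes $v(D^A)\le v(A)$ almost certain for each such $A$.

Let $E$ be false where one of these inequalities fails, and indeterminate elsewhere. Under any credence function, either $p(E)=0$ or $p(D^A)\le p(A)$. So $(\{D^A,E\},A)\in\LM\subseteq\LL$. By Weakening and Cut, $B$ follows in $\LL$ from $E$, the sets $\Sigma^A$, and the members of $\Gamma$ of mass $0$. These are at most $mn+1$ premises. Under our credence function each has probability at least $t$, while $p(B)=\delta_m(s)$. This proves Step~2.

Finally, every truncated profile of a member of $\LL$ lies above some $\delta_n$. By Step~2, so does every composition of such functions, and Step~1 gives $(*)$. \qed

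\subsection*{Proof of Proposition~\ref{prop:main}}

\emph{The listed classes satisfy $(*)$.} By Proposition~\ref{prop:tests} and \eqref{eq:bounds}, $\LH$ is defined by the condition that $\psi(t)\ge\varepsilon t$ for some $\varepsilon>0$, and $\LP$ by the condition that $\psi>0$ on $(0,1]$. The class $\LM$ is defined by $\psi(t)=t$, and $\varphi$ may be replaced by $\psi$ in the definition of $\LK(e,j)$. Each of these conditions passes to larger truncated profiles and to compositions. The only case needing calculation is $\LK(e,j)$ with $1\le j<\infty$. If $\psi_1,\psi_2$ meet its condition with constant $a$, then for $t<e$ we have $e-\psi_1(t)\le(1+a)(e-t)$, whence
\[
t-\psi_2(\psi_1(t))\le a(e-t)^j+a(1+a)^j(e-t)^j .
\]
Property $(*)$ is also preserved by intersections.

\medskip
\emph{Ranks.} For $I\notin\LM$, put $e(I)=\sup\{t:\varphi_I(t)<t\}\in(0,1]$. By Lemma~\ref{lem:basic}(a) and (b), $\varphi_I(t)<t$ throughout $(0,e(I))$. By (c), there is an integer $d\ge0$ such that $t-\varphi_I(t)$ has exact order $(e(I)-t)^d$ as $t$ increases to $e(I)$. Put $j(I)=d$ if $\varphi_I(e(I))\ge e(I)$, and $j(I)=-1$ otherwise. The \emph{rank} of $I$ is $(e(I),j(I))$. Write $(e,j)\preceq(e',j')$ if $e<e'$, or if $e=e'$ and $j\ge j'$. The definitions give
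\begin{equation}\label{eq:rank}
I\in\LK(e,j)\quad\text{if and only if}\quad I\in\LM\ \text{ or }\ \operatorname{rank}(I)\preceq(e,j).
\end{equation}

\emph{The list is complete.} Let $\LL\ne\LM$ be a probabilistic logic. Let $\LX$ be the smallest of $\LH,\LP,\LT$ that includes $\LL$. Let $e$ be the supremum of $e(I)$ over $I\in\LL\setminus\LM$. Let $j$ be the least $j(I)$ among those with $e(I)=e$, or $\infty$ if there are none. By \eqref{eq:rank}, $\LL\subseteq\LX\cap\LK(e,j)$.

For the converse, take $I\in\LX\cap\LK(e,j)$. We may assume $I\notin\LM$. There is $I_1\in\LL\setminus\LM$ with $\operatorname{rank}(I)\preceq\operatorname{rank}(I_1)$. Write $\psi,\psi_1$ for their truncated profiles and $(e_1,j_1)$ for the rank of $I_1$.

If $I_1\notin\LU$, then $\psi_1$ vanishes on $[0,1)$, and the comparison of ranks gives $\psi_1(1)\le\psi(1)$. So $I\in\LL$ by $(*)$. Assume from now on that $I_1\in\LU=\LK(1,1)$. Then $I\in\LU$ too. Let $n\ge1$ bound the number of premises of both.

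Let $h,h_1$ be the gains of $I,I_1$, truncated at $1$. Thus \eqref{eq:loss} holds for $\psi,h$ and for $\psi_1,h_1$. As $h_1$ is nondecreasing and $\psi_1(t)\le t$, the $N$th iterate of $\psi_1$ satisfies
\begin{equation}\label{eq:iter}
o(\psi_1^{\circ N}(t))\le h_1(t)^N\,o(t)\qquad(0<t<1).
\end{equation}
We want a composition of truncated profiles from $\LL$ that lies below $\psi$. Only the set $J=\{t:\psi(t)<t\}\subseteq(0,1)$ needs attention. We split it into a \emph{lower part}, on which $t\le b$ and $h_1(t)\le\theta$ for constants $b,\theta<1$, and an \emph{upper part}, on which $h_1^N\le h$ for all large $N$.

\begin{description}
\item[Case 1:] $e(I)<e_1$. All of $J$ is a lower part, with $b=e(I)$ and $\theta=h_1(b)$.
\item[Case 2:] $e(I)=e_1$ and $j_1\le0$. Here $e_1<1$, because $I_1\in\LU$. If $j_1=-1$, then $J\subseteq(0,e_1]$ and $h_1(e_1)<1$. If $j_1=0$, then $J=(0,e_1)$, and by \eqref{eq:loss} the left limit of $h_1$ at $e_1$ is below $1$. Again all of $J$ is a lower part.
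\item[Case 3:] $e(I)=e_1$ and $j(I)\ge j_1\ge1$. Here $J=(0,e_1)$. As $t$ increases to $e_1$, we have $\psi(t)\to e_1$ and $t-\psi(t)=O(t-\psi_1(t))$. By \eqref{eq:bounds}, both $1-\psi(t)$ and $1-\psi_1(t)$ lie between $1-t$ and $n(1-t)$. So \eqref{eq:loss} gives $1-h=O(1-h_1)$, and $h(t)\ge\psi(t)/n$ is bounded away from $0$ near $e_1$. Hence, for some $N$ and some $b\in(0,e_1)$,
\[
-\log h\le N(1-h_1)\le-N\log h_1\quad\text{on }(b,e_1).
\]
This interval is the upper part. The lower part is $(0,b]$, with $\theta=h_1(b)$.
\end{description}

Let $\eta>0$. By \eqref{eq:iter}, for large $N$ we have $\psi_1^{\circ N}\le\psi$ on the upper part, and $\psi_1^{\circ N}(t)\le\theta^Nt/(1-b)\le\eta t$ on the lower part. Applying further truncated profiles can only lower these values. It remains to get below $\psi$ on the lower part, for which we use Proposition~\ref{prop:tests} and \eqref{eq:bounds}.
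\begin{itemize}
\item If $\LX=\LH$, then $\psi(t)\ge t/n$, and $\eta=1/n$ suffices.
\item If $\LX=\LP$, then $\psi(t)\ge t^n$. Some member of $\LL$ lies outside $\LH$, and its truncated profile satisfies $\psi_2(s)\le as^2$ with $a\ge1$. By induction, $a\,\psi_2^{\circ m}(s)\le(as)^{2^m}$. With $\eta=1/a$ and $2^m\ge n$, we get $\psi_2^{\circ m}(\psi_1^{\circ N}(t))\le t^n$ on the lower part.
\item If $\LX=\LT$, some member of $\LL$ lies outside $\LP$. Its truncated profile $\psi_2$ vanishes on some $[0,\eta]$, so $\psi_2\circ\psi_1^{\circ N}$ vanishes on the lower part.
\end{itemize}
In each case $(*)$ yields $I\in\LL$. \qed

\subsection*{Proof of Corollaries~\ref{cor:rules} and \ref{cor:U}}

Every bivalent instance of OR passes test (2), with both premises in $\Delta$. Every bivalent instance of Cautious Transitivity passes test (3), with $(A\wedge B)\to C$ first. Adjunction passes test (4).

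Now take logically independent bivalent $A,B,C$. For OR, give $A\wedge B\wedge C$ the credence $t$, and give each of $A\wedge\neg B\wedge\neg C$ and $\neg A\wedge B\wedge\neg C$ the credence $1-t$. This shows that $\varphi(t)\le t/(2-t)$. For Cautious Transitivity, make $A$ certain and give $B\wedge C$, $B\wedge\neg C$ and $\neg B\wedge\neg C$ the credences $t^2$, $t(1-t)$ and $1-t$. This shows that $\varphi(t)\le t^2$. For Adjunction, minimizing the overlap of $A$ and $B$ gives $\varphi(t)\le\max(0,2t-1)$.

All three instances therefore have rank $(1,1)$. By \eqref{eq:rank} and Proposition~\ref{prop:main}, a probabilistic logic containing any one of them is $\LH$, $\LP$, $\LU$, $\LC$ or $\LT$. By \eqref{eq:bounds}, the second is not in $\LH$ and the third is not in $\LP$. This proves Corollary~\ref{cor:rules}.

True Consequent is in $\LC$, since $A\to B$ is false only where $B$ is. For distinct variables it fails test (4), as $v(A)=0$, $v(B)=1$ shows. So the hypothesis of Corollary~\ref{cor:U} excludes $\LC$ and $\LT$, leaving $\LU$. \qed

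\subsection*{Proof of Proposition~\ref{prop:distinct}}

By Lemma~\ref{lem:basic}(c), $e(I)$ is $1$, one of the algebraic division points, or a zero of a nonzero rational function over $\mathbb Q$. So it is algebraic, and \eqref{eq:rank} gives the first repetition. The second holds because $\LH\subseteq\LP\subseteq\LU$.

To exclude further repetitions we need examples. A \emph{program} is a finite system of constraints on nonnegative variables, including $y$ and $z$. Each constraint is a homogeneous rational linear inequality or a \emph{link} $u\ge x\,u'$ between two variables. The \emph{value} of the program is $f(x)=\min\{y:z=1\}$, or $\infty$ if there is no solution. It is nondecreasing in $x$. By adding variables, we may also use variables of either sign, and links between rational linear forms that are required to be nonnegative.

\begin{lemma}\label{lem:program}
For every program with value $f$ there is an inference with gain $f(o(t))$.
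\end{lemma}

\begin{proof}
The constraints other than links define a cone generated by nonnegative rational vectors $\xi_1,\dots,\xi_m$. Scale them so that their $z$-coordinates are $0$ or $1$, and let $Z$ be the set of indices where it is $1$. Write points of the cone as $\sum_i a_i\xi_i$ with $a_i\ge0$. Add a variable $a_0\ge0$ and the link $a_0\ge xy$. After clearing denominators, the links read $Pa\ge xQa$ for nonnegative integer matrices $P,Q$, and
\[
x f(x)=\min\Bigl\{a_0: a\ge0,\ \sum_{i\in Z}a_i=1,\ Pa\ge xQa\Bigr\}.
\]
Choose $N>\max_{l,i}(P_{li}+Q_{li})$. The cases are the pairs $(i,\beta)$ with $0\le i\le m$ and $\beta\in\mathbb Z/N$. The conclusion is true if $i=0$, false if $i\in Z$, and indeterminate otherwise. For each row $l$ and each $\gamma\in\mathbb Z/N$ there is a premise. At $(i,\beta)$ it is true if the residue of $\beta-\gamma$ lies in $[0,P_{li})$, false if it lies in $[P_{li},P_{li}+Q_{li})$, and indeterminate otherwise.

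If $c$ is feasible in \eqref{eq:LP}, put $a_i=\sum_\beta c(i,\beta)$. Summing the constraints over $\gamma$ gives $Pa\ge xQa$. Conversely, a feasible $a$ gives the feasible credence $c(i,\beta)=a_i/N$. Both translations preserve the objective and the normalization, so $o(\varphi(t))=xf(x)$.
\end{proof}

\emph{Inferences in $\LH$ of prescribed rank.} Let $e\in(0,1)$ be algebraic, and put $\alpha=o(e)$. Let $F\in\mathbb Q[s]$ be the minimal polynomial of $\alpha$, of degree $d$, with its sign chosen so that $F'(\alpha)>0$. We first construct a program with value $f(x)=1+F(x)$ near $\alpha$.

The polynomial $G_x(s)=(F(s)-F(x))/(s-x)$ depends continuously on $x$, and $G_\alpha(\alpha)=F'(\alpha)>0$. Take a small rational box containing $G_\alpha$ in its interior, in the space of polynomials of degree less than $d$, and let $G^1,\dots,G^L$ be its vertices. For $x$ near $\alpha$, the polynomial $G_x$ is a convex combination of the $G^l$, and every $G^l(x)$ is positive.

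Use variables $w_0=z,w_1,\dots,w_d$, the last $d$ of either sign. For a polynomial $G=\sum_i g_is^i$, write $G[w]=\sum_i g_iw_i$. The constraints are
\[
y\ge z+F[w],\qquad G^l[w]\ge0,\qquad(sG^l)[w]\ge x\,G^l[w]\qquad(1\le l\le L).
\]
For $z=1$ and $x$ near $\alpha$, a convex combination of the links gives $F[w]-F(x)=((s-x)G_x)[w]\ge0$. So $y\ge1+F(x)$, and equality is attained at $w_i=x^i$. By monotonicity, $f(x)<1$ for all $x<\alpha$ and $f(x)>1$ for all $x>\alpha$.

For $e=1$ we use instead the program $y\ge xu$, $u\ge z-y$, whose value is $f=x/(1+x)=t$.

In either case, by homogeneity, a fresh copy of the program expresses the constraint $u\ge f(x)u'$ on nonnegative $u,u'$, with $\infty\cdot0=0$. Consider the following programs. Each also includes the constraint $y\ge z/2$, so Lemma~\ref{lem:program} turns it into an inference with $\varphi(t)\ge t/2$, which lies in $\LH$.
\begin{itemize}
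\item For $e<1$, impose $z\ge f(x)z$. The value is $\half$ for $x\le\alpha$ and $\infty$ for $x>\alpha$. The rank is $(e,-1)$.
\item For $e<1$, impose $u-z\ge f(x)u$. The value is $\half$ for $x<\alpha$ and $\infty$ for $x\ge\alpha$. The rank is $(e,0)$.
\item For $k\ge1$, impose $z_0=z$, $y_i\ge f(x)z_{i-1}$ and $z_i\ge z_{i-1}-y_i$ for $1\le i\le k$, and $y\ge\sum_i y_i$. Where $f\le1$, the least value of $\sum_i y_i$ at $z=1$ is $1-(1-f)^k$. Indeed, by induction it is the minimum, over $y_1\ge f$, of the nondecreasing function $y_1+(1-(1-f)^{k-1})\max(0,1-y_1)$. So the gain there is $\max(\half,1-(1-f)^k)$. By \eqref{eq:loss}, the rank is $(e,k)$ if $e<1$, and $(1,k+1)$ if $e=1$.
\end{itemize}
The rank $(1,1)$ is realized in $\LH$ by OR. The rank $(1,0)$ is realized by True Consequent, and $(1,-1)$ by the inference from $\top$ to $\bot$.

\medskip
\emph{Separating the logics.} For a positive integer $N$, the programs $y\ge x\,(Nz)$ and $y+z\ge x\,(Nz)$ have values $Nx$ and $\max(0,Nx-1)$. The first yields an inference in $\LP\setminus\LH$, and the second an inference outside $\LP$. For any given $e$, both lie in $\LK(e,\infty)$ once $N$ is large. Hence $\LX\cap\LK(e,j)$ determines $\LX$.

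Since the algebraic numbers are dense, \eqref{eq:rank} and the inferences of prescribed rank show that this logic also determines $e$, and that it differs from $\LM$. For algebraic $e$ they show that it determines $j$, except when $e=1$, $j\le1$ and $\LX\ne\LT$. \qed

\end{document}
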